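# Reweighted Clique-based Projections for Exact Accelerated Distributed Optimization without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth convex optimization over a network in which every maximal clique imposes a convex constraint on its members. The accelerated clique-based projected gradient descent of Watanabe and Sakurama has an $O(1/k^2)$ bound for a penalized objective when one projection round is used per iteration. First, we show that its iterates can stay infeasible, and that its bound fails for every number $p\ge2$ of rounds. Next, we propose an algorithm in which each clique doubles a weight whenever a local test detects a large multiplier. Given a local radius bound at each agent, it satisfies the same $O(1/k^2)$ bound, with the same constant, for every $p$. At the same time, the violation of each individual constraint is $O(\log(nk)/(pk))$ for $n$ agents. No constraint qualification, spectral information or network-wide aggregation is needed. Without radius bounds, the rates hold asymptotically up to an arbitrarily slowly growing factor in the violation. Finally, we prove that no distributed algorithm can remove the logarithm, and that radius information is necessary for a uniform guarantee.

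## 1. Introduction

Power grids, traffic systems and sensor networks consist of many devices, and small overlapping groups of them share limited resources. Each group needs its own constraint to be met, so a small violation on average over the network is not enough. Moreover, a device can usually talk only to its neighbors. This calls for algorithms that use local messages and come with a guarantee for every group.

Watanabe and Sakurama (2022) modeled the groups by cliques and introduced the accelerated clique-based projected gradient descent (ACPGD). Their main theorem is an $O(1/k^2)$ bound on the objective plus a fixed quadratic penalty. It covers one projection round per iteration, and the case of more rounds was supported only by simulations. Their later ADMM and splitting methods converge exactly under regularity assumptions such as the existence of a saddle point (Watanabe and Sakurama, 2023a,b).

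Several general methods also apply to this problem. The accelerated primal–dual and sliding methods of Chen et al. (2014) and Lan and Ouyang (2022) give bounds that are polynomial in the size of a dual solution, and they control the violation in a Euclidean norm over the whole network. For affine constraints, Yarmoshik et al. (2026) and Obzherin et al. (2026) obtained accelerated bounds that scale with condition numbers. Without multipliers, the problem is a simple bilevel program. There, Merchav et al. (2024) obtained a trade-off between $O(k^{-(2-\gamma)})$ for the objective and $O(k^{-\gamma})$ for the lower level, which here is the squared violation. Zhang et al. (2024) reached $O(1/k^2)$ for both up to logarithms, by bisection on global function values.

Guarantees for individual constraints are known for linear problems. Sherman (2017) and Jambulapati and Tian (2023) solve box-constrained $\ell_\infty$ regression at rate $1/k$ with logarithmic dependence on the size, using multipliers normalized over all constraints. Kuhn et al. (2016) approximate packing and covering programs in $O(\log n/\varepsilon)$ rounds by solving whole subproblems with unbounded messages. To our knowledge, no earlier neighbor-to-neighbor method combines an $O(1/k^2)$ objective bound with an $\tilde O(1/k)$ violation for general convex sets.

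We obtain this combination with the *reweighted ACPGD* (RACPGD). Our contributions are the following.

(i) The RACPGD satisfies the bound of Watanabe and Sakurama (2022) for every $p\geq1$, with a penalty that is $p$ times stronger. For the ACPGD itself, the bound is false for all $p\ge2$.

(ii) The same iterates violate each constraint by $O(\log(nk)/(pk))$. Multipliers need not exist. The network size and the gradients enter only through a logarithm, and only through agents near the clique.

(iii) The violation bound is attained up to an absolute constant by a lower bound for all distributed algorithms. Our one additional assumption, a local radius, is also shown to be necessary.

Sections 2 and 3 give the notation and the problem. Section 4 describes the algorithm, and Section 5 analyzes it. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

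We write $x=[x_1^\top,\dots,x_n^\top]^\top\in\mathbb R^{nd}$, and $x_{\mathcal C}$ for the subvector with blocks $x_i$, $i\in\mathcal C$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_M^2=x^\top Mx$ for $M\succeq0$. Let $\sigma_{-1}=0$ and $\sigma_k=(1+\sqrt{1+4\sigma_{k-1}^2})/2$. Then $\sigma_0=1$ and

$$\sigma_k^2-\sigma_k=\sigma_{k-1}^2,\qquad \tfrac12\le\sigma_k-\sigma_{k-1}\le1,\qquad \tfrac{k+2}{2}\le\sigma_k\le k+1\qquad(k\ge0).\tag{1}$$

### 2.2 Graph theory

Let $G$ be an undirected graph on $\{1,\dots,n\}$ with maximal cliques $\mathcal C_l$, $l\in\mathrm{clq}(G)$. Let $\mathrm{clq}_i(G)$ index those containing $i$, and put $c_i=|\mathrm{clq}_i(G)|$. The set of nodes within distance $h$ of $\mathcal C_l$ is $\mathcal N_l(h)$.

A vector $y_l\in\mathbb R^{|\mathcal C_l|d}$ has blocks $y_{l,i}$, $i\in\mathcal C_l$. For such vectors, and for a family $y=(y_l)_l$, define

$$\langle y_l,y_l'\rangle_l=\sum_{i\in\mathcal C_l}\frac{y_{l,i}^\top y'_{l,i}}{c_i},\qquad \mathrm{av}_i(y)=\frac1{c_i}\sum_{l\in\mathrm{clq}_i(G)}y_{l,i}.$$

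The associated norm is $\|\cdot\|_l$, and $\mathrm{av}(y)\in\mathbb R^{nd}$ stacks the $\mathrm{av}_i(y)$. For weights $\rho_l>0$, let $m_i=c_i^{-1}\sum_{l\in\mathrm{clq}_i(G)}\rho_l$ and $M=\mathrm{diag}(m_1I_d,\dots,m_nI_d)$. Exchanging sums gives

$$\mathrm{av}(y)^\top x=\sum_l\langle y_l,x_{\mathcal C_l}\rangle_l,\qquad \|x\|_M^2=\sum_l\rho_l\|x_{\mathcal C_l}\|_l^2.\tag{2}$$

## 3. Problem Statement

The agents communicate over $G$ and seek to solve

$$\min_{x\in\mathbb R^{nd}}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad x\in\mathcal D=\{x:\ x_{\mathcal C_l}\in\mathcal D_l\ \ \forall l\}.\tag{3}$$

The *data* of agent $i$ are $f_i$ and the sets $\mathcal D_l$, $l\in\mathrm{clq}_i(G)$.

**Assumption 1.** Each $f_i$ is convex with an $L$-Lipschitz gradient, each $\mathcal D_l$ is closed and convex, and (3) has a solution $x_*$.

Let $P_l$ be the projection onto $\mathcal D_l$ in $\|\cdot\|_l$. The violation of clique $l$, the penalty and the clique-based projection are

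$$\mathrm{dist}_l(x)=\|x_{\mathcal C_l}-P_l(x_{\mathcal C_l})\|_l,\qquad V(x)=\frac12\sum_l\mathrm{dist}_l(x)^2,\qquad T(x)=\mathrm{av}\big((P_l(x_{\mathcal C_l}))_l\big).$$

The ACPGD sets $x(k+1)=T^p(\hat x(k)-t\nabla f(\hat x(k)))$, where $t\in(0,1/L]$ and $\hat x(k)$ is Nesterov's extrapolated point. For $p=1$ and initial point $x_0$, Watanabe and Sakurama (2022) proved

$$f(x(k))-f(x_*)+\frac1tV(x(k))\le\frac{2\|x_0-x_*\|^2}{tk^2}.\tag{4}$$

The following example shows two limits of this result.

**Example 1.** Let $G$ be the path $1$–$2$–$3$ and $d=1$, so that $(c_1,c_2,c_3)=(1,2,1)$. Take

$$\mathcal D_1=\{x_1\le0,\ x_1\le x_2\},\qquad \mathcal D_2=\{x_2=x_3\},\qquad f(x)=\tfrac12\|x-x^\circ\|^2,$$

with $x^\circ=(15,0,-3)$ and $t=1$. The ACPGD gives $x(k)=T^p(x^\circ)$ for all $k\ge1$.

Since $P_1(15,0)=(0,0)$ and $P_2(0,-3)=(-2,-2)$, we have $T(x^\circ)=(0,-1,-2)$. Thus, for $p=1$, the iterates remain at an infeasible point.

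Next, $P_1(0,-1)=(-\frac13,-\frac13)$. The map $P_1$ never increases the first coordinate, because $\mathcal D_1$ is closed under decreasing it. Hence $x_1(k)\le-\frac13$ for every $p\ge2$, and $f(x(k))\ge\frac12(46/3)^2>117.5$. On the other hand, $f(x_*)\le f(0)=117$. So (4) fails for every $p\ge2$ and all large $k$.

Our non-asymptotic result uses one more piece of local information. It is available, for example, when each decision variable has a known range.

**Assumption 2.** Agent $i$ knows $R_i>0$ with $\|x_{*,i}-x_{0,i}\|\le R_i$.

Let $\mathcal B_i$ be the ball with center $x_{0,i}$ and radius $R_i$, let $\Pi_i$ be the projection onto it, and put $\mathcal B=\prod_i\mathcal B_i$. Define

$$r_l^2=\sum_{i\in\mathcal C_l}\frac{R_i^2}{c_i},\qquad \Delta_i=f_i(x_{*,i})-\min_{\mathcal B_i}f_i\ \le\ 2R_i\|\nabla f_i(x_{*,i})\|.$$

The numbers $\Delta_i$ appear only in the analysis. After a translation we may assume $x_0=0$, and we do so in the algorithm and the proofs.

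## 4. Reweighted Clique-based Projected Gradient Descent

### 4.1 Algorithm description

Clique $l$ has a multiplier $y_l$ and a weight $\rho_l$. Agent $i\in\mathcal C_l$ stores the block $y_{l,i}$ and a copy of $\rho_l$. In Algorithm 1, statements involving $l$ are executed for all $l\in\mathrm{clq}_i(G)$. One pass through lines 4–9 is called a *round*.

---

**Algorithm 1** (RACPGD for agent $i$)

*Require:* $t\in(0,1/L]$, $p\in\mathbb N$, $\alpha\in[1,p]$ and $R_i$.

*Initialize:* $x_i(0)=\bar z_i(0)=b_i=0$, $y_{l,i}=0$ and $\rho_l=\alpha$.

For $k=0,1,\dots$:

1. Set $\hat x_i=(1-\sigma_k^{-1})x_i(k)+\sigma_k^{-1}\bar z_i(k)$ and $g_i=t\sigma_k\nabla f_i(\hat x_i)$.
2. Set $y_{l,i}\leftarrow(\sigma_{k-1}/\sigma_k)\,y_{l,i}$.
3. For $s=1,\dots,p$, execute lines 4–9.
4. Compute $m_i$ from the current weights. Set $a_i=\bar z_i(k)+b_i-g_i$ and $v_i=\Pi_i\big((a_i-\mathrm{av}_i(y))/m_i\big)$.
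5. Exchange $v_i$ and $y_{l,i}$ with the other members of $\mathcal C_l$.
6. Set $w_l=P_l(v_{\mathcal C_l}+y_l/\rho_l)$, $\ \nu_l=y_l+\rho_l(v_{\mathcal C_l}-w_l)$ and $\xi_l=y_l/\rho_l-2w_l$.
7. Set $z_i^{[s]}=\Pi_i\big((a_i-\mathrm{av}_i(\nu))/m_i\big)$.
8. Set $y_{l,i}\leftarrow y_{l,i}+2\rho_l(z_i^{[s]}-w_{l,i})$ and $b_i\leftarrow(m_i-1)z_i^{[s]}$.
9. If $\|\xi_l\|_l>5r_l$, set $\rho_l\leftarrow2\rho_l$.
10. After the $p$ rounds, set $\bar z_i(k+1)=\frac1p\sum_{s=1}^pz_i^{[s]}$ and $x_i(k+1)=(1-\sigma_k^{-1})x_i(k)+\sigma_k^{-1}\bar z_i(k+1)$.

---

Like the ACPGD, one iteration uses one gradient, $p$ exchanges with neighbors and $p$ projections onto each $\mathcal D_l$. The information needed for $r_l$ can be attached to the first message. All members of a clique evaluate the same test in line 9, so their copies of $\rho_l$ agree.

By induction on the rounds, the algorithm is *local*: for fixed $G$ and radii, the variables of an agent after $K$ rounds depend only on the data of agents within distance $K$.

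### 4.2 Discussion on the reweighted projection

When the ball constraint of agent $i$ is inactive, lines 4–7 give

$$z_i^{[s]}=\frac{\sum_{l\in\mathrm{clq}_i(G)}\rho_lw_{l,i}}{\sum_{l\in\mathrm{clq}_i(G)}\rho_l}.$$

With equal weights and $y=0$, this is the $i$th block of $T(v)$. A round is thus a weighted clique-based projection whose inputs are shifted by the multipliers.

Doubling $\rho_l$ makes the steps of the clique's members smaller, which has a cost in the analysis. It also halves the dual energy $\|y_l\|_l^2/(4\rho_l)$. The test in line 9 ensures that the released energy exceeds the cost, so doubling never harms the objective bound. Each doubling adds only $O(r_l/(pk))$ to the violation, and the surplus energy limits the number of doublings to a logarithm.

Several ingredients come from earlier work. Lines 1 and 10 are the acceleration of Nesterov (1983) in the form of Auslender and Teboulle (2006). Reusing a gradient over several rounds is the sliding idea of Lan and Ouyang (2022). The two primal steps around one projection follow Chen et al. (2016), and centering added weight at $x_0$ follows dual averaging (Nesterov, 2009). A primal metric that grows with the multipliers is the idea behind the regularizer of Sherman (2017). Penalties that grow with the multipliers also occur in the exponential multiplier method (Tseng and Bertsekas, 1993). What we add is the local doubling rule and an energy argument that makes it compatible with acceleration and general convex sets.

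## 5. Convergence Analysis

Let $\tau_l(k)$ be the number of doublings of $\rho_l$ in iterations $0,\dots,k-1$. Let $k_{l,j}$ be the iteration in which the $j$th doubling occurs. The next lemma collects the properties of the algorithm that we need.

**Lemma 1.** Let each $f_i$ be convex with an $L$-Lipschitz gradient, let each $\mathcal D_l$ be closed and convex, and let $u\in\mathcal D\cap\mathcal B$. There are numbers $W_l(k)\ge0$ such that the following hold for all $k\ge1$ and all $l$.

a) $\displaystyle t\sigma_{k-1}^2\big(f(x(k))-f(u)\big)+\frac1p\sum_lW_l(k)\le\frac12\Big(1+\frac{\alpha-1}p\Big)\|u\|^2.$

b) $\displaystyle W_l(k)\ge\frac\alpha2p^2\sigma_{k-1}^2\,\mathrm{dist}_l(x(k))^2\quad$ and $\quad\displaystyle W_l(k)\ge\frac\alpha2r_l^2\big(2^{\tau_l(k)}-1\big).$

c) $\displaystyle\mathrm{dist}_l(x(k))\le\frac{7r_l}{2p\sigma_{k-1}}\Big(1+\sum_{j=1}^{\tau_l(k)}\frac{\sigma_{k_{l,j}}}{\sigma_{k-1}}\Big).$

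*Proof.* See Appendix A. $\square$

We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\{x(k)\}$ be generated by Algorithm 1, and define

$$\Gamma_l(k)=2+\frac{4p}{\alpha r_l^2}\sum_{i\in\mathcal N_l(pk+1)}\big(R_i^2+tk^2\Delta_i\big).$$

Then, for every $p\in\mathbb N$, $\alpha\in[1,p]$, $k\ge1$ and clique $l$, the following hold.

a) The objective satisfies

$$f(x(k))-f(x_*)+\frac{\alpha p}{t}V(x(k))\le\Big(1+\frac{\alpha-1}p\Big)\frac{2\|x_0-x_*\|^2}{t(k+1)^2}.\tag{5}$$

b) The violation satisfies

$$\mathrm{dist}_l(x(k))\le\frac{7r_l\log_2\Gamma_l(k)}{p(k+1)}.\tag{6}$$

c) The cumulative violation satisfies

$$\sum_{\kappa=1}^k\mathrm{dist}_l(x(\kappa))\le\frac{7r_l}p\Big(\ln(k+1)+\frac32\log_2\Gamma_l(k)\Big).$$

*Proof.* a) Take $u=x_*$ in Lemma 1a. Then use the first bound of Lemma 1b and $\sigma_{k-1}\ge(k+1)/2$.

b) Fix $l$ and $k$, and let $U=\mathcal N_l(pk)$. Define a second instance $(f',\mathcal D')$ as follows. Replace $f_i$ by $0$ for $i\notin U$, and replace $\mathcal D_{l'}$ by the whole space whenever $\mathcal C_{l'}\cap U=\emptyset$. The agents in $U$ keep their data, so locality shows that $\tau_l(k)$ is unchanged.

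Let $u_i=x_{*,i}$ for $i\in\mathcal N_l(pk+1)$, and let $u_i=0$ otherwise. Every clique meeting $U$ lies in $\mathcal N_l(pk+1)$, so $u\in\mathcal D'\cap\mathcal B$. The iterate $x'(k)$ of the second instance lies in $\mathcal B$, and hence $f'(u)-f'(x'(k))\le\sum_{i\in U}\Delta_i$. Apply Lemma 1a–b to this instance. Since $\alpha\le p$ and $\sigma_{k-1}\le k$,

$$\frac{\alpha r_l^2}{2p}\big(2^{\tau_l(k)}-1\big)\le\sum_{i\in\mathcal N_l(pk+1)}\big(R_i^2+tk^2\Delta_i\big).$$

This means $1+\tau_l(k)\le\log_2\Gamma_l(k)$. Now (6) follows from Lemma 1c for the original instance, because $\sigma_{k_{l,j}}\le\sigma_{k-1}$.

c) Sum Lemma 1c over $\kappa=1,\dots,k$. By (1), $\sum_{\kappa=1}^k1/\sigma_{\kappa-1}\le2\ln(k+1)$. A doubling in iteration $k'$ contributes

$$\sum_{\kappa>k'}\frac{\sigma_{k'}}{\sigma_{\kappa-1}^2}\le\sum_{j\ge0}\frac{\sigma_{k'}}{(\sigma_{k'}+j/2)^2}\le\frac1{\sigma_{k'}}+2\le3.$$

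The sum is therefore at most $\frac{7r_l}{2p}\big(2\ln(k+1)+3\tau_l(k)\big)$. $\square$

For $\alpha=1$, inequality (5) implies (4) for every $p$. For $\alpha=p$, the penalty has weight $p^2/t$, and the constant grows by less than a factor of two. In contrast with Example 1, (5) and (6) show that every cluster point of the bounded sequence $\{x(k)\}$ is optimal, so $f(x(k))\to f(x_*)$. Theorem 1c further gives $\liminf_kk\max_l\mathrm{dist}_l(x(k))<\infty$.

Suppose that $\alpha=p$, that the degrees are bounded, that $R_i$ and $t$ are of order one, and that the $\Delta_i$ are bounded. Then (6) is $O(\log(nk)/(pk))$ for every clique. A Euclidean bound of order $\|x_0-x_*\|/(pk)$ would give only $O(\sqrt n/(pk))$. On bounded-dimensional grids, (6) does not depend on $n$ at all.

In terms of complexity, let $R^2=\sum_iR_i^2$ and $\alpha=p$. We obtain $f(x)-f(x_*)\le\varepsilon$ and $\mathrm{dist}_l(x)\le\delta r_l$ for all $l$ with

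$$k=\big\lceil 2R/\sqrt{t\varepsilon}\,\big\rceil\ \text{ gradients and at most }\ k+7\delta^{-1}\log_2\Gamma\ \text{ rounds},$$

where $\Gamma=2+4(R^2+tk^2\sum_i\Delta_i)/\min_lr_l^2$. It suffices to take $p=\lceil7\log_2\Gamma/(\delta k)\rceil$. The two tolerances interact only inside the logarithm.

Like (4), the bound (5) is one-sided, since an infeasible point can have a value below $f(x_*)$. Suppose that multipliers exist, that is, $\nabla f(x_*)=-\mathrm{av}(\lambda)$ with $\lambda_l$ normal to $\mathcal D_l$ at $(x_*)_{\mathcal C_l}$ in $\langle\cdot,\cdot\rangle_l$. Then convexity and (2) give $f(x)-f(x_*)\ge-\sum_l\|\lambda_l\|_l\,\mathrm{dist}_l(x)$, so (6) also bounds the other side.

If no radii are known, they can be increased slowly. The next result uses only the assumptions of (4).

**Theorem 2.** Let Assumption 1 hold. Let $\{\omega_k\}$ be positive, nondecreasing and unbounded, with $\omega_k=O(k)$. Run Algorithm 1 with $R_i=\omega_k$ in iteration $k$. Then there is a constant $C$, independent of $k$, such that for all $k\ge1$,

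$$f(x(k))-f(x_*)+\frac{\alpha p}tV(x(k))\le\frac C{k^2},\qquad\max_l\mathrm{dist}_l(x(k))\le\frac{C\omega_k\ln(k+1)}k.$$

*Proof.* See Appendix B. $\square$

## 6. Lower Bounds

The order $1/k^2$ in (5) is the classical limit for gradient methods, already without constraints (Nesterov, 2004). This section concerns the violation and Assumption 2.

In a *$K$-round algorithm*, the output of an agent is any function of $G$, $x_0$, the radii if they are given, a shared random seed, and the data of agents within distance $K$. This covers every method with $K$ exchanges, with no limit on message size or local computation.

**Theorem 3.** Let $d=1$ and $x_0=0$.

a) For all integers $3\le h\le K$, there is a graph of maximum degree three with $n\le2^{h+2}K$ nodes and the following property. For every $K$-round algorithm, there are a clique $l$ and an instance satisfying Assumptions 1 and 2, with $f=0$, $R_i=1$ and affine sets, on which the output $x$ satisfies

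$$\mathbb E\,\mathrm{dist}_l(x)\ge\frac{h\,r_l}{12K}.$$

b) Let $G$ be the path with $n=K+3$ nodes, and let $\varepsilon>0$. Suppose that a deterministic $K$-round algorithm receives no radii and guarantees $f(x)-f(x_*)\le\varepsilon\|x_0-x_*\|^2$ under Assumption 1. Then, on the instance $f(x)=x_n-x_1$ with constraints $x_i=x_{i+1}$, its output satisfies

$$\max_i|x_i-x_{i+1}|\ge\frac1{2\varepsilon n^2}.$$

*Proof.* See Appendix C. $\square$

To compare part a with (6), take $\log_2K\le h\le K$, $K=pk$ and $\alpha=p$. On these instances $r_l\ge1$, so $\Gamma_l(k)\le2+4n\le2^{4h}$. Thus (6) is at most $28hr_l/K$, and it is optimal up to an absolute constant, including the logarithm.

For part b, take $K=pk$ and $\varepsilon=4/(t(k+1)^2)$, which (5) guarantees. The violation is then at least $t/(72p^2)$, however large $k$ is. On the same instance, $x_*=0$ is optimal and $R_i=1$ is valid, so the RACPGD has violation $O(\log k/k)$ for fixed $p$. Hence (5) cannot be combined with a uniformly vanishing violation unless some radius information is given.

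## 7. Conclusion

We gave a distributed algorithm that retains the $O(1/k^2)$ bound of the ACPGD, extends it to any number of projection rounds, and drives the violation of every clique to zero. The analysis needs no constraint qualification, and the violation rate is optimal on a family of bounded-degree networks. We have not determined whether the factor $\log k$ is needed when the network is small compared with $k$. Time-varying graphs and a numerical study are also left for future work.

## Appendix A. Proof of Lemma 1

### A.1 Preliminaries

Fix $u\in\mathcal D\cap\mathcal B$, and abbreviate $u_l=u_{\mathcal C_l}$. Within a round, we write $z=z^{[s]}$, $z_l=z_{\mathcal C_l}$, $v_l=v_{\mathcal C_l}$ and $\bar z=\bar z(k)$. A superscript $+$ denotes a value at the end of the round. We drop the subscript of $\|\cdot\|_l$ and $\langle\cdot,\cdot\rangle_l$ for vectors belonging to clique $l$. Since $u,v,z\in\mathcal B$, the norms of $u_l$, $v_l$ and $z_l$ are at most $r_l$.

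Put $\eta_l=y_l/\rho_l$. Line 8 reads $y_l^+=\rho_l(\xi_l+2z_l)$, and the projection in line 6 satisfies

$$\langle v_l+\eta_l-w_l,\ w_l-u_l\rangle\ge0.\tag{A.1}$$

Let $e_{l,j}$ be the value of $\eta_l^+$ in the round of the $j$th doubling of $\rho_l$. At a moment when $\rho_l=\alpha2^\tau$, define

$$W_l=\frac{\|y_l\|^2}{4\rho_l}+\frac\alpha8\sum_{j=1}^\tau2^j\|e_{l,j}\|^2.\tag{A.2}$$

We write $W_l(k)$ and $\eta_l(k)$ for the values just before iteration $k$.

**Proposition A.1.** At all times $\|\eta_l\|\le7r_l$. Moreover, $\frac32r_l<\|e_{l,j}\|\le7r_l$ for every $j$.

*Proof.* Initially $\eta_l=0$, and line 2 does not increase $\|\eta_l\|$. In a round without doubling, $\|\eta_l^+\|=\|\xi_l+2z_l\|\le5r_l+2r_l$.

In a round with doubling, $\eta_l^+=\frac12\xi_l+z_l$, so $\|\eta_l^+\|>\frac52r_l-r_l$. For the upper bound, let $\zeta=v_l+\eta_l$. By (A.1),

$$\|(\zeta-w_l)-(w_l-u_l)\|\le\|(\zeta-w_l)+(w_l-u_l)\|=\|\zeta-u_l\|.$$

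Since $\xi_l=(\zeta-w_l)-(w_l-u_l)-(u_l+v_l)$, we obtain

$$\|\xi_l\|\le\|\eta_l\|+\|v_l-u_l\|+\|v_l+u_l\|\le11r_l.$$

Hence $\|\eta_l^+\|\le\frac{13}2r_l$. $\square$

Next, we define a quadratic function $Q$ along the run. Initially $Q(x)=\frac{\alpha-1}2\|x\|^2$, and each round replaces it by

$$Q^+(x)=\tfrac12\|x-z\|^2_{M-I}+\tfrac12\|x\|^2_{M^+-M}.$$

Since $M^+\succeq M\succeq I$ and $b^+=(M-I)z$, at the start of every round we have

$$Q\ge0,\qquad\nabla Q(x)=(M-I)x-b.\tag{A.3}$$

Let $E=Q(u)+\sum_lW_l$.

**Proposition A.2.** Every round satisfies

$$g^\top(z-u)+\tfrac12\|z-\bar z\|^2+\tfrac12\|u-z\|^2+E^+\le\tfrac12\|u-\bar z\|^2+E.\tag{A.4}$$

*Proof.* Let $\phi(x)=g^\top x+\frac12\|x-\bar z\|^2+Q(x)$. By (A.3), $\nabla\phi(x)=Mx-a$. The set $\mathcal B$ is a product, and $M$ is a multiple of the identity on each block. Therefore, lines 4 and 7 give, for all $x\in\mathcal B$,

$$(Mv-a+\mathrm{av}(y))^\top(x-v)\ge0,\qquad(Mz-a+\mathrm{av}(\nu))^\top(x-z)\ge0.\tag{A.5}$$

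Put $x=z$ in the first inequality and $x=v$ in the second, and add them. This gives $\|v-z\|_M^2\le\mathrm{av}(\nu-y)^\top(v-z)$. By (2) and $\nu_l-y_l=\rho_l(v_l-w_l)$, this is equivalent to

$$\sum_l\rho_l\langle v_l-z_l,\ z_l-w_l\rangle\ge0.\tag{A.6}$$

By (A.1), $\langle\nu_l,w_l-u_l\rangle\ge0$. Using this, then (A.6), and then line 8, we get

$$\begin{aligned}\mathrm{av}(\nu)^\top(z-u)&\ge\sum_l\langle\nu_l,z_l-w_l\rangle\\&\ge\sum_l\big\langle y_l+\rho_l(z_l-w_l),\ z_l-w_l\big\rangle=\sum_l\frac{\|y_l^+\|^2-\|y_l\|^2}{4\rho_l}.\end{aligned}\tag{A.7}$$

Expanding the quadratic $\phi$ at $z$, and using the second inequality of (A.5) with $x=u$, gives

$$\phi(u)\ge\phi(z)+\mathrm{av}(\nu)^\top(z-u)+\tfrac12\|u-z\|_M^2.$$

By (2) and the definition of $Q^+$,

$$\tfrac12\|u-z\|_M^2=\tfrac12\|u-z\|^2+Q^+(u)-\tfrac12\sum_l(\rho_l^+-\rho_l)\|u_l\|^2.$$

Combine the last two displays with (A.7) and $Q(z)\ge0$. Then (A.4) follows once we show, for each $l$, that

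$$W_l^+-W_l\le\frac{\|y_l^+\|^2-\|y_l\|^2}{4\rho_l}-\frac12(\rho_l^+-\rho_l)\|u_l\|^2.\tag{A.8}$$

Without doubling, (A.8) is an equality. At the $j$th doubling, $\rho_l^+=2\rho_l=\alpha2^j$ and $y_l^+=\rho_l^+e_{l,j}$. The right side of (A.8) minus the left side then equals

$$\frac{\alpha2^j}4\|e_{l,j}\|^2-\frac{\alpha2^j}8\|e_{l,j}\|^2-\frac{\alpha2^j}4\|u_l\|^2=\frac{\alpha2^j}8\big(\|e_{l,j}\|^2-2\|u_l\|^2\big).$$

This is nonnegative, because $\|e_{l,j}\|^2>\frac94r_l^2$ and $\|u_l\|\le r_l$. $\square$

### A.2 Proof

a) Let $E(k)$ be the value of $E$ just before iteration $k$, and write $\bar z'=\bar z(k+1)$. Line 2 does not increase $E$. Sum (A.4) over the $p$ rounds, divide by $p$, and apply Jensen's inequality to the two squared norms on the left. We obtain

$$g^\top(\bar z'-u)+\tfrac12\|\bar z'-\bar z\|^2+\tfrac12\|u-\bar z'\|^2+\frac{E(k+1)}p\le\tfrac12\|u-\bar z\|^2+\frac{E(k)}p.\tag{A.9}$$

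Let $\ell(x)=f(\hat x)+\nabla f(\hat x)^\top(x-\hat x)$, so that $\ell\le f$. Since $x(k+1)-\hat x=(\bar z'-\bar z)/\sigma_k$ and $L\le1/t$,

$$\begin{aligned}f(x(k+1))&\le(1-\sigma_k^{-1})\,\ell(x(k))+\sigma_k^{-1}\ell(\bar z')+\frac{\|\bar z'-\bar z\|^2}{2t\sigma_k^2}\\&\le(1-\sigma_k^{-1})f(x(k))+\sigma_k^{-1}f(u)+\frac{g^\top(\bar z'-u)+\frac12\|\bar z'-\bar z\|^2}{t\sigma_k^2}.\end{aligned}$$

Subtract $f(u)$, multiply by $t\sigma_k^2$, and use (1) and (A.9). This shows that

$$H_k=t\sigma_{k-1}^2\big(f(x(k))-f(u)\big)+\tfrac12\|u-\bar z(k)\|^2+\frac{E(k)}p\tag{A.10}$$

is nonincreasing. Since $H_0=\frac12(1+\frac{\alpha-1}p)\|u\|^2$ and $Q\ge0$, statement a follows.

b) In a round without doubling, $2(z_l-w_l)=\eta_l^+-\eta_l$. At the $j$th doubling, $2(z_l-w_l)=\eta_l^+-\eta_l+e_{l,j}$. Let $\bar w_l(\kappa+1)\in\mathcal D_l$ be the mean of the $p$ points $w_l$ of iteration $\kappa$. Summing over that iteration and taking line 2 into account gives

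$$2p\sigma_\kappa\big(\bar z_{\mathcal C_l}(\kappa+1)-\bar w_l(\kappa+1)\big)=\sigma_\kappa\eta_l(\kappa+1)-\sigma_{\kappa-1}\eta_l(\kappa)+\sigma_\kappa\sum_{j:\,k_{l,j}=\kappa}e_{l,j}.$$

By (1) and line 10, $\sum_{\kappa<k}\sigma_\kappa=\sigma_{k-1}^2$ and $\sigma_{k-1}^2x(k)=\sum_{\kappa<k}\sigma_\kappa\bar z(\kappa+1)$. The corresponding convex combination of the points $\bar w_l(\kappa+1)$ lies in $\mathcal D_l$. Summing the display over $\kappa<k$ therefore yields, with $\tau=\tau_l(k)$,

$$2p\sigma_{k-1}\,\mathrm{dist}_l(x(k))\le\|\eta_l(k)\|+\sum_{j=1}^\tau\frac{\sigma_{k_{l,j}}}{\sigma_{k-1}}\|e_{l,j}\|.\tag{A.11}$$

The ratios in (A.11) are at most one, and $2^{-\tau}+\sum_{j=1}^\tau2^{-j}=1$. By the Cauchy–Schwarz inequality and (A.2),

$$4p^2\sigma_{k-1}^2\,\mathrm{dist}_l(x(k))^2\le2^\tau\|\eta_l(k)\|^2+\sum_{j=1}^\tau2^j\|e_{l,j}\|^2\le\frac8\alpha W_l(k).$$

This is the first bound. For the second, Proposition A.1 gives

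$$W_l(k)\ge\frac\alpha8\cdot\frac94r_l^2\,(2^{\tau+1}-2)\ge\frac\alpha2r_l^2(2^\tau-1).$$

c) Insert the upper bounds of Proposition A.1 into (A.11). $\square$

## Appendix B. Proof of Theorem 2

Take $u=x_*$. Let $r_l(k)$ be the value of $r_l$ in iteration $k$, and put $\bar r_l(k)=\max\{r_l(k),\|u_l\|\}$. This sequence is nondecreasing and is $O(\omega_k)$.

The proof of Proposition A.1 now gives $\|\eta_l\|\le7\bar r_l(k)$ throughout iteration $k$, together with

$$\tfrac32r_l(k_{l,j})<\|e_{l,j}\|\le7\bar r_l(k_{l,j}).$$

The derivations of (A.11) and of the first bound in Lemma 1b do not involve the radii, so both remain valid. The second bound in Lemma 1b holds with $r_l(0)$ in place of $r_l$.

Choose $k_0$ with $\omega_{k_0}\ge\max_i\|x_{*,i}\|$. In every iteration $k\ge k_0$, the point $u$ lies in the current set $\mathcal B$, so Proposition A.2 applies. Hence $H_k$ in (A.10) is nonincreasing from $k_0$ on, and $\sup_kH_k<\infty$. Together with the first bound of Lemma 1b, this proves the first claim.

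Since $\|x(k)\|\le\sqrt n\,\omega_k$, convexity gives

$$f(x_*)-f(x(k))\le\|\nabla f(x_*)\|\big(\|x_*\|+\sqrt n\,\omega_k\big)=O(k).$$

By (A.10), $W_l(k)=O(k^3)$, and thus $\tau_l(k)=O(\ln(k+1))$. Finally, (A.11) gives

$$\mathrm{dist}_l(x(k))\le\frac{7\bar r_l(k)\,(1+\tau_l(k))}{p(k+1)},$$

which proves the second claim. $\square$

## Appendix C. Proof of Theorem 3

### C.1 Proof of Theorem 3a

We use indistinguishability on graphs of large girth, as in Linial (1992) and in the orientation bound of Barenboim and Elkin (2010). Chang and Li (2023) combine this technique with subdivision for integer programs.

By Erdős and Sachs (1963), for each $h\ge3$ there is a 3-regular graph of girth at least $h$ with $N\le4\sum_{j=1}^{h-2}2^j<2^{h+1}$ vertices. Replace each of its edges by a path of $s=\lceil(2K+4)/h\rceil$ edges, and call the result $F$. Since $3\le h\le K$, we have $3\le s\le4K/h$. The graph $F$ has girth at least $2K+4$, and it has $n=3Ns/2\le2^{h+2}K$ edges. Exactly $N$ of its vertices have degree three, and the others have degree two.

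Let $G$ be the line graph of $F$, so that the agents are the edges of $F$. Its maximum degree is three. Since $F$ has no triangles and no vertex of degree one, the maximal cliques of $G$ are the sets $\mathcal C_v$ of edges incident to a vertex $v$. In particular, $c_e=2$ for every agent $e$.

Give each edge $e$ the sign $\epsilon_{v,e}=1$ at one endpoint and $-1$ at the other, and define

$$\psi_v(x)=\sum_{e\ni v}\epsilon_{v,e}x_e+\deg v-2.$$

For $\mathcal D_v=\{\psi_v=0\}$ and $R_e=1$, we have $\mathrm{dist}_v(x)=|\psi_v(x)|/\sqrt{2\deg v}$ and $r_v=\sqrt{\deg v/2}$. Since $\sum_v\psi_v(x)=N$ for every $x$,

$$\sum_v\deg v\cdot\frac{\mathrm{dist}_v(x)}{r_v}=\sum_v|\psi_v(x)|\ge N.\tag{C.1}$$

Let $U_v$ be the ball of radius $K+1$ around $v$ in $F$. The instance $I_v$ has $f=0$, imposes the constraints $\psi_{v'}=0$ for $v'\in U_v$, and leaves all other cliques unconstrained.

We first check that $I_v$ satisfies Assumptions 1 and 2. By the girth bound, $U_v$ induces a tree. Choose a leaf $v_0$ of this tree. Since $\deg v_0\ge2$, some edge at $v_0$ leaves $U_v$. Orient this edge outward, the tree edges toward $v_0$, and all other boundary edges into $U_v$. Orient the remaining edges arbitrarily.

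Choose $x_e\in\{\pm1\}$ so that $\epsilon_{v',e}x_e=1$ at the tail $v'$ of $e$. Every $v'\in U_v$ has exactly one outgoing edge, so

$$\psi_{v'}(x)=1-(\deg v'-1)+\deg v'-2=0.$$

Thus $I_v$ has a solution with $|x_e|\le1$.

Now fix the random seed, and let $e=\{v,v'\}$. Every agent within distance $K$ of $e$ in $G$ has both endpoints in $U_v\cap U_{v'}$. Its data are therefore the same in $I_v$ and $I_{v'}$, so $e$ returns the same value in both instances. Call this value $x_e$.

The resulting random vector $x$ agrees on $\mathcal C_v$ with the output on $I_v$, for every $v$. Take expectations in (C.1) and use $\sum_v\deg v=3Ns$. Then some $v$ satisfies

$$\frac{\mathbb E\,\mathrm{dist}_v(x)}{r_v}\ge\frac1{3s}\ge\frac h{12K}.\qquad\square$$

### C.2 Proof of Theorem 3b

Let $\beta=1/(2\varepsilon n)$. Modify the given instance by setting $f_n=0$ and replacing the constraint of the last edge by $x_{n-1}=x_n=\beta$. Only the data of agents $n-1$ and $n$ change. They are at distance at least $K+1$ from agent 1, so the output $x_1$ is unchanged.

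The modified instance has $f(x)=-x_1$, and its only feasible point is $\beta\mathbf 1_n$. The guarantee gives $\beta-x_1\le\varepsilon n\beta^2$, that is, $x_1\ge1/(4\varepsilon n)$.

Symmetrically, set $f_1=0$ and impose $x_1=x_2=-\beta$ on the first edge. This gives $x_n\le-1/(4\varepsilon n)$.

On the given instance, therefore, $x_1-x_n\ge1/(2\varepsilon n)$. One of the $n-1$ consecutive differences is then at least $1/(2\varepsilon n^2)$. $\square$
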